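# Matching exponential bounds for the failure set of look-up table controls when the dynamics is oblique to the grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the controls that a grid-based reinforcement learning method can return for a deterministic continuous problem: tables with one control per cell, switched when the state crosses a face. First, suppose that the value function is Lipschitz and has a dispersal point at which no velocity component vanishes or changes sign with the control. We show that the worst-case loss of every table, on every rectangular grid, is then bounded away from zero. For each small $\varepsilon$ and all small enough steps $\delta$, every table loses more than $\varepsilon$ on a set of volume at least $e^{-C\varepsilon/\delta}$. Next we consider problems on a slab or half-space, with a Lipschitz value function and a first coordinate that increases at a positive rate. For any compactly supported initial distribution and small enough $\delta$, we construct a table that loses more than $\varepsilon$ with probability at most $e^{-c\varepsilon/\delta}$. In a smooth planar example the exact order is $\delta\,3^{-\varepsilon/\delta}$.

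## 1 INTRODUCTION

This paper asks how well a continuous system can be controlled from a look-up table. The Finite-Differences Reinforcement Learning algorithm of Munos [11] selects a control when the state enters a cell and holds it until the state leaves. Its convergence theorem states that the learned *values* approach the value function uniformly. One would like the same guarantee for the *controls*, perhaps with a better learning rule or with the local grid refinement suggested in [11].

We show that neither change can provide it, because the obstacle lies in the table itself. It appears at a dispersal point, where optimal trajectories separate, whenever the velocities there all lie in one open orthant. We also determine the size of the obstacle. Suppose in addition that the problem is posed on a slab or half-space, with a Lipschitz value function and a drift along the first axis. For fixed small $\varepsilon$ and $\delta\to0$, the least volume of initial states losing more than $\varepsilon$ is then $\exp(-\Theta(\varepsilon/\delta))$.

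Uniformly near-optimal discontinuous feedbacks are known to exist if they are sampled in time [9], or if they are constant on patches fitted to the dynamics [1, 4]. On the other side, near-optimal *continuous* feedbacks need not exist (see the discussion in [1]), and measurement errors can defeat memoryless stabilizing feedbacks [12]. Kunisch and Vásquez-Varas [10] obtain smooth feedbacks that are near-optimal in $L^p$, under regularity and Lyapunov hypotheses.

Our lower bound concerns discontinuous feedbacks, with exact measurements and unique classical trajectories. It shows that patches cannot be replaced by boxes, however many are used. Our upper bound gives an exponential tail with the right exponent, where convergence in $L^p$ only makes the failure set vanish. We know of no earlier two-sided estimate of this set.

*Section 2* defines tables and dispersal points. *Section 3* proves the lower bound. *Section 4* solves an example exactly. *Section 5* constructs tables that match the lower bound. *Section 6* derives a dichotomy and shows that the drift hypothesis cannot be removed.

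## 2 OPTIMAL CONTROL WITH LOOK-UP TABLES

Let $O\subset\mathbb R^n$ be open and $U$ finite. The state obeys $x'(t)=f(x(t),u(t))$, with $u(\cdot)$ measurable and $U$-valued, up to its exit time $\tau$ from $\overline O$. Set
$$J(x;u(\cdot))=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$
Here $0<\gamma<1$, and $f,r,R$ are bounded and Lipschitz. We write $\lambda=-\ln\gamma$, $F=\sup|f|$, and $L_f$ for the Lipschitz constant of $f$. **We assume throughout that $V$ is Lipschitz**, with constant $L$. Section 3 needs this only locally.

By the Dynamic Programming (DP) principle, $\int_0^t\gamma^s r\,ds+\gamma^tV(x(t))$ is nonincreasing along every trajectory. For $x\in O$ and small $t$, its supremum over controls is $V(x)$. Put
$$a(x,p,v)=\lambda V(x)-p\cdot f(x,v)-r(x,v),$$
so that the Hamilton-Jacobi-Bellman (HJB) equation reads $\min_v a(x,DV(x),v)=0$.

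We write $p\in D^-V(x)$ if $V(y)\ge V(x)+p\cdot(y-x)-o(|y-x|)$, and we set $D^+V=-D^-(-V)$. Borrowing a term from Isaacs [8], we call $\bar x\in O$ a **dispersal point** if
$$\min_{v\in U} a(\bar x,p,v)>0\quad\text{for some }p\in D^-V(\bar x).$$
For instance, suppose that $V$ is locally the maximum of two classical solutions which are equal at $\bar x$ and have no minimizing control in common there. The mean of their gradients is such a $p$.

A *rectangular grid* is a locally finite family of hyperplanes $\{x_i=c\}$. Its *cells* are the components of the complement. The regular grid $G^\delta$ uses all $i$ and all $c\in\delta\mathbb Z$. A **table** $\pi$ assigns a control to each cell. A *closed-loop trajectory* uses, at almost every time, the entry of a cell whose closure contains the state. Its **loss** is
$$\ell_\pi(x)=V(x)-J(x;u(\cdot)).$$

The dynamics is **oblique** at $x$ if each component $f_i(x,v)$ is nonzero and has a sign independent of $v$. After reflecting some axes, we then have $f_i\ge m>0$ near $x$, for all $i$ and $v$.

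## 3 A LOWER BOUND FOR ALL TABLES

Transversal switching surfaces are known to produce Lipschitz flows [5]. We need a constant that does not depend on the table.

**Lemma 1 (Flow of a table)** *Suppose that $f_i\ge m>0$ for all $i$ and $v$ on an open convex set $\Omega$, which meets $N$ hyperplanes of the grid. Through each point of $\Omega$ passes exactly one closed-loop trajectory, forward and backward in time, as long as it stays in $\Omega$. Two trajectories that stay in $\Omega$ during $[0,s]$ satisfy*
$$|x(s)-y(s)|\le e^{L_fs}(1+2F/m)^N|x(0)-y(0)|.$$

*Proof.* All coordinates increase strictly, so each hyperplane is met at most once. At a point lying on one or several hyperplanes, the next cell and the previous cell do not depend on the control. Solving the differential equation cell by cell gives the first assertion.

Let $d(t)=|x(t)-y(t)|$. The times at which a given hyperplane $H$ separates the two states form an interval. If this interval starts at $t_H$, its length is at most $d(t_H)/m$. Outside these intervals the two controls agree almost everywhere. Hence
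$$d(t)\le d(0)+L_f\int_0^t d+\frac{2F}{m}\sum_{t_H<t}d(t_H).$$
The right side grows at relative rate at most $L_f$ between jumps. Each hyperplane multiplies it by at most $1+2F/m$. ∎

Thus every table drives some initial state into the dispersal point. No trajectory can arrive there without loss.

**Theorem 1 (Failure of every table)** *Let the dynamics be oblique at a dispersal point $\bar x$. There are $c,C,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$, every rectangular grid and every table, the loss exceeds $\varepsilon$ on a ball of radius $c\,\varepsilon e^{-CN}$ contained in $B(\bar x,C\varepsilon)$. Here $N$ is the number of hyperplanes of the grid that meet $B(\bar x,C\varepsilon)$. This holds however the system is controlled after it leaves $B(\bar x,C\varepsilon)$.*

*Proof.* Take $p\in D^-V(\bar x)$ with $\theta=\min_v a(\bar x,p,v)>0$. Then $|p|\le L$, and we may enlarge $L$ so that $L>\theta/(8F)$. Put
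$$s=\frac{2\varepsilon}{\theta},\qquad h=\frac{\theta s}{8L}<Fs,\qquad \Omega=B(\bar x,3Fs).$$
For small $\varepsilon$, the set $\Omega$ lies in $O$ and Lemma 1 applies on it. We take $C\ge6F/\theta$, so that at most $N$ hyperplanes meet $\Omega$.

Follow the closed loop backward from $\bar x$ for time $s$, to a point $x^*$. Consider any $x$ with
$$|x-x^*|\le h\,e^{-L_fs}(1+2F/m)^{-N}.$$
Its trajectory stays in $\Omega$ during $[0,s]$, and $|x(s)-\bar x|\le h$. Since $x-\bar x=x(s)-\bar x-\int_0^s f$, we have
$$V(x)\ge V(\bar x)-\int_0^s p\cdot f(\bar x,u(t))\,dt-Lh-o(s),$$
$$\gamma^sV(x(s))\le(1-\lambda s)V(\bar x)+Lh+O(s^2).$$
The remainders are independent of the grid and the table. By the DP principle,
$$\ell_\pi(x)\ge V(x)-\int_0^s\gamma^tr\,dt-\gamma^sV(x(s))\ge\int_0^s a(\bar x,p,u(t))\,dt-2Lh-o(s).$$
This is at least $\frac34\theta s-o(s)$, which exceeds $\varepsilon=\frac12\theta s$ when $\varepsilon$ is small. ∎

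On $G^\delta$ we have $N\le n(2C\varepsilon/\delta+1)$. With new constants, every table therefore satisfies
$$\operatorname{vol}\{x\in B(\bar x,C\varepsilon):\ell_\pi(x)>\varepsilon\}\ge c\,\varepsilon^n e^{-C\varepsilon/\delta}.\tag{1}$$

**Remark:** any finite partition into axis-parallel boxes is refined by a rectangular grid. The worst-case loss thus stays above $\varepsilon_0$ under every adaptive refinement into such boxes.

## 4 AN EXAMPLE WITH THE EXACT RATE

Fix a smooth even function $G$, nondecreasing on $[0,\infty)$ and constant outside a bounded set, such that
$$G(0)=0,\qquad G(z)=|z|\ \text{ for }\tfrac14\le|z|\le2.$$
The state is $(t,y)\in[0,1]\times\mathbb R$, and
$$U=\{-1,1\},\qquad f=(1,\,2+v),\qquad r=0,\qquad R(t,y)=\gamma^{-1}G(y-2).$$
The variable $z=y-2t$ satisfies $z'=v$, and a trajectory from $(0,y)$ earns $G(z(1))$. Hence $V(0,y)=1+|y|$ for $|y|\le1$. The feedback equal to $1$ on $\{z\ge0\}$ and to $-1$ elsewhere is optimal from every state. So two slanted cells solve the problem exactly.

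**Theorem 2 (Exact order of the failure set)** *In this example, every table on every rectangular grid earns $0$ from some state $(0,y)$ with $|y|\le1$. If $0<\delta\le\varepsilon\le\frac12$ and $\delta\le\frac16$, the minimum over tables on $G^\delta$ satisfies*
$$\tfrac29\,\delta\,3^{-\varepsilon/\delta}\ \le\ \min_\pi\ \operatorname{length}\{y\in[-1,1]:\ell_\pi(0,y)>\varepsilon\}\ \le\ 9\,\delta\,3^{-\varepsilon/\delta}.$$

*Proof.* By Lemma 1, $z(1)$ depends continuously on $y$. It is nonpositive for $y=-1$ and nonnegative for $y=1$. This proves the first assertion.

*Lower bound.* In a column $k\delta<t<(k+1)\delta$, the motion is $y'=b(y)$ with $b(y)\in\{1,3\}$. The map $P$ across the column is given by $\int_y^{P(y)}dy'/b(y')=\delta$. It is therefore an increasing $3$-Lipschitz bijection of $\mathbb R$.

Take $k=\lfloor\varepsilon/\delta\rfloor+2$, so that $\varepsilon+\delta<k\delta<1$. The initial values with $|z(k\delta)|\le\delta$ form an interval of length at least $2\delta3^{-k}\ge\frac29\delta3^{-\varepsilon/\delta}$. They satisfy $|y|\le(k+1)\delta\le1$. They also satisfy $|z(1)|\le\delta+1-k\delta<1-\varepsilon$, so their loss exceeds $\varepsilon$.

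*Upper bound.* In column $k$, use $v=1$ above $y=2k\delta$ and $v=-1$ below. Put $e_k=z(k\delta)/\delta+\frac12$. Direct integration gives
$$e_{k+1}=3e_k\ \text{ if }|e_k|\le\tfrac12,\qquad e_{k+1}=e_k+\operatorname{sign}e_k\ \text{ if }|e_k|\ge\tfrac12.$$
Let $j$ be the first index with $|e_j|\ge\frac12$. From time $j\delta$ on, $|z|$ increases at unit speed.

If $j=0$ there is no loss. If $1\le j\le j_0:=\lfloor\varepsilon/\delta\rfloor-1$, then $|y|<\delta$ and $|z(1)|\ge1-j\delta$, so the loss is at most $(j+1)\delta\le\varepsilon$. A larger loss thus requires $3^{j_0}|e_0|<\frac12$. This defines an interval of length $\delta3^{-j_0}\le9\delta3^{-\varepsilon/\delta}$. ∎

## 5 TABLES THAT MATCH THE LOWER BOUND

We now assume a drift along the first axis:

**(D)** $O=(0,T)\times\mathbb R^{n-1}$ with $0<T\le\infty$, and $f_1\ge m>0$.

This covers finite-horizon problems, with time as the first coordinate. It also covers any discounted problem on the whole space with a Lipschitz value function, once a clock is added to the state.

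*Layer $k$* is the set $\{k\delta\le x_1\le(k+1)\delta\}$. We do not assume obliqueness here, so two cells may push the state against their common face. We therefore allow any fixed rule for executing a table that is measurable in the initial state and has two properties:

- Inside a layer, the control is the entry of a cell of that layer whose closure the trajectory has met.
- The motion up to the end of a layer does not depend on the entries of later layers.

For oblique dynamics, the closed loop of Lemma 1 is such a rule.

**Theorem 3 (Exponentially small failure set)** *Assume (D). There is $c>0$, depending only on $n,m,\lambda,L$ and the bounds on $f,r,R$, with the following property. For every compact $K\subset\overline O$, every $\varepsilon>0$ and all sufficiently small $\delta$, there is a random table on $G^\delta$ such that*
$$\mathbb P(\ell_\pi(x)>\varepsilon)\le e^{-c\varepsilon/\delta}\quad\text{for every }x\in K.$$
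*Consequently, for every probability measure $\mu$ on $K$, some deterministic table satisfies $\mu\{\ell_\pi>\varepsilon\}\le e^{-c\varepsilon/\delta}$.*

We approximate $V$ by a maximum of finitely many functions, each carrying a control. We perturb these functions by random walks, and each cell follows the largest one. Piecewise quadratic approximations of $V$ are used in [1], and following a leader perturbed by random walks is an idea from online prediction [7].

The new ingredient is the variance of the walks. It is proportional to the rate at which the chosen control degrades the competing functions. Lemma 3 bounds the total variance met by a trajectory in terms of that trajectory's own loss. This gives the exponent $\varepsilon/\delta$, where a constant bound on the variance would give only $\varepsilon^2/\delta$.

In this section, $C$ denotes constants with the same dependence as $c$.

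### 5.1 Three lemmas

Fix $\rho\in(0,1)$ and a compact box $Z\subset O$.

**Lemma 2 (Finite approximation)** *There are finitely many quadratic functions $\varphi_\alpha$, controls $v_\alpha$, and a number $0<\eta\le\rho/(1+4\lambda)$ with the following properties. Put $W=\max_\alpha\varphi_\alpha$ and*
$$g_\alpha(x,v)=\rho+\lambda\varphi_\alpha(x)-D\varphi_\alpha(x)\cdot f(x,v)-r(x,v).$$
*For every $x\in Z$:*

*(a) $|W(x)-V(x)|\le\rho$;*

*(b) at most $n+1$ indices satisfy $\varphi_\alpha(x)\ge W(x)-3\eta$;*

*(c) these indices satisfy $|D\varphi_\alpha(x)|\le L+1$, $\ g_\alpha(x,v)\ge0$ for all $v$, and $g_\alpha(x,v_\alpha)\le2\rho$.*

*Proof.* We first recall a fact due to Barron and Jensen [3]:
$$\min_v a(z,p,v)=0\quad\text{for } z\in O,\ p\in D^+V(z).\tag{2}$$
Indeed, the DP principle gives $V(z)\le V(z)-s\min_va(z,p,v)+o(s)$, so the minimum is nonpositive. Conversely, follow a constant control $v$ backward from $z$ for time $s$, to a point $z_s$. Then
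$$V(z)-s\,p\cdot f(z,v)+o(s)\ge V(z_s)\ge s\,r(z,v)+(1-\lambda s)V(z)-o(s),$$
so $a(z,p,v)\ge0$.

For small $h>0$, let $V^h(x)=\max_{z\in\overline O}\{V(z)-|x-z|^2/(2h)\}$. Then $0\le V^h-V\le L^2h/2$ on $Z$. Take a finite net $\{\xi_\alpha\}$ of $Z$, and a maximizer $z_\alpha$ for each $\xi_\alpha$. As $|z_\alpha-\xi_\alpha|\le2Lh$, the point $z_\alpha$ lies in $O$. The vector $p_\alpha=(z_\alpha-\xi_\alpha)/h$ belongs to $D^+V(z_\alpha)$, so $|p_\alpha|\le L$. By (2), we can choose $v_\alpha$ with $a(z_\alpha,p_\alpha,v_\alpha)=0$. With small constants $c_\alpha\ge0$, set
$$\varphi_\alpha(x)=V(z_\alpha)-\frac{|x-z_\alpha|^2+|x-\xi_\alpha|^2}{2h}-c_\alpha.$$
Then
$$\varphi_\alpha(x)\le V^h(x)-\frac{|x-\xi_\alpha|^2}{2h},\qquad\varphi_\alpha(\xi_\alpha)=V^h(\xi_\alpha)-c_\alpha,\qquad D\varphi_\alpha(\xi_\alpha)=p_\alpha.$$

Keep $h$ fixed, and let the mesh of the net, $\max c_\alpha$ and $\eta$ tend to zero. Then $\omega=\max_Z(V^h-W)$ tends to zero. If $\varphi_\alpha(x)\ge W(x)-3\eta$, we have $|x-\xi_\alpha|^2\le2h(\omega+3\eta)$. Hence
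$$D\varphi_\alpha(x)=p_\alpha+o(1),\qquad g_\alpha(x,v)=\rho+a(z_\alpha,p_\alpha,v)+O(h)+o(1).$$
Choosing $h$ small first, and the other parameters afterwards, gives (a) and (c).

The functions $\varphi_\alpha+|x|^2/h$ are affine. So $n+2$ given functions $\varphi_\alpha$ can agree at some point only if their constants $c_\alpha$ lie in a proper affine subspace of $\mathbb R^{n+2}$. Choose the constants to avoid these finitely many conditions. The gap between the largest and the $(n+2)$-th largest function is then continuous and positive on $Z$. Decreasing $\eta$ gives (b). ∎

Let $\chi$ be $0$ on $(-\infty,-3\eta]$, $1$ on $[-2\eta,\infty)$, and affine in between. Define
$$A(x,v)=\rho+\sum_\beta\chi\big(\varphi_\beta(x)-W(x)\big)\,g_\beta(x,v).$$
On $Z$, this function is Lipschitz in $x$, every term of the sum is nonnegative, and $\rho\le A\le A_*$. By Lemma 2 we may take
$$A_*=1+(n+1)\big(1+\lambda(\sup|V|+4)+(L+1)F+\sup|r|\big),$$
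which does not depend on $\rho$ or $Z$. Along a trajectory, put
$$w(t)=\int_0^t\gamma^sr\,ds+\gamma^tW(x(t)).$$

**Lemma 3 (The loss controls the variance)** *If a trajectory stays in $Z$ during $[t',t'']$, then*
$$\int_{t'}^{t''}\gamma^tA(x(t),u(t))\,dt\le(n+1)\big(w(t')-w(t'')\big)+C\rho.$$

*Proof.* Let $\psi(s)=\int_{-\infty}^s\chi$ and $\Psi=\sum_\beta\psi(\varphi_\beta-W)$. By (b), $0\le\Psi\le3(n+1)\eta$. Along the trajectory,
$$\frac{d}{dt}\varphi_\beta=\rho+\lambda\varphi_\beta-r-g_\beta.\tag{3}$$
At almost every time, $W$ has the same time derivative as a function $\varphi_\alpha$ attaining the maximum. Thus $w'=\gamma^t(\rho-g_\alpha)$ and
$$\frac d{dt}(\varphi_\beta-W)=g_\alpha-g_\beta+\lambda(\varphi_\beta-W)\le g_\alpha-g_\beta.$$
Since $g_\alpha\ge0$, property (b) gives $\Psi'\le(n+1)g_\alpha-A+\rho$. Therefore
$$(\gamma^t\Psi)'\le\gamma^t\Psi'\le-(n+1)w'+\gamma^t\big((n+2)\rho-A\big).$$
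Integrate over $[t',t'']$. ∎

**Lemma 4 (Gain from one perturbation)** *Let $(q_\beta)$ be a probability vector, let $\sigma_\beta\in[0,1]$, and let $\zeta_\beta$ be independent uniform signs. Put $X=\ln\sum_\beta q_\beta e^{\sigma_\beta\zeta_\beta}$. If $0<\kappa\le q_\alpha/e^2$, then*
$$\ln\mathbb E\,e^{-\kappa X}\le-\tfrac14\kappa\,q_\alpha(1-q_\alpha)\sigma_\alpha^2+\tfrac12\kappa^2\sigma_\alpha^2.$$

*Proof.* On the cube $|s_\beta|\le1$, let $Q(s)=(\sum q_\beta e^{s_\beta})^{-\kappa}$. Let $(\tilde q_\beta)$ be the probability vector proportional to $(q_\beta e^{s_\beta})$. Then
$$\partial_\beta^2Q=\kappa Q\,\tilde q_\beta\big(\kappa\tilde q_\beta-(1-\tilde q_\beta)\big).$$
For $\beta\ne\alpha$ this is nonpositive, since $1-\tilde q_\beta\ge\tilde q_\alpha\ge q_\alpha/e^2\ge\kappa$. By Jensen's inequality, replacing these $\zeta_\beta$ by $0$, one at a time, can only increase the expectation.

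There remain two values $X_\pm=\ln(1-q_\alpha+q_\alpha e^{\pm\sigma_\alpha})$. They satisfy $|X_+-X_-|\le2\sigma_\alpha$ and
$$X_++X_-=\ln\big(1+2q_\alpha(1-q_\alpha)(\cosh\sigma_\alpha-1)\big)\ge\tfrac12q_\alpha(1-q_\alpha)\sigma_\alpha^2.$$
The mean of $e^{-\kappa X_\pm}$ equals $e^{-\kappa(X_++X_-)/2}\cosh(\kappa(X_+-X_-)/2)$. Conclude with $\cosh s\le e^{s^2/2}$. ∎

### 5.2 Proof of Theorem 3

**Step 1: localization.** Fix $0<\rho<\min(1,T/4)$. At the end we shall take it below a small multiple of $\varepsilon$. Put
$$T'=T-\rho\ \text{ if }T<\infty,\qquad T'=\max_Kx_1+1+\frac F\lambda\ln\frac1\rho\ \text{ if }T=\infty.$$
Let $Z=[\rho,T']\times[-b,b]^{n-1}$. Choose $b$ so large that the last $n-1$ coordinates of every trajectory from $K$ stay in $[-b+1,b-1]$ while $x_1\le T'$. Apply Lemma 2 to $Z$. From now on $\delta$ is small in terms of these choices.

Fix $x\in K$, and set $k_0=\lceil\max(\rho,x_1)/\delta\rceil$ and $k_1=\lfloor T'/\delta\rfloor$. Let $t_k$ be the time at which the first coordinate equals $k\delta$, and let $y_k=x(t_k)$.

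Any trajectory loses at most $C$ per unit of time, and $t_{k_0}\le C\rho$. After $t_{k_1}$, either the remaining time is at most $C\rho$ or the discount factor is at most $\rho$. Hence, by (a),
$$\ell_\pi(x)\le\Lambda+C\rho,\qquad\text{where }\Lambda=w(t_{k_0})-w(t_{k_1}).\tag{4}$$
Here we have supposed $k_0<k_1$. Otherwise the whole trajectory lasts at most $C\rho$, and $\ell_\pi(x)\le C\rho$.

**Step 2: the table.** Define
$$q_*=\frac1{e(n+1)},\qquad C_0=\frac Fm+\sqrt n,\qquad M=\max\Big(2(L+2)C_0,\ \frac{16A_*}{m\,q_*}\Big),\qquad\kappa=\frac{A_*}{2(n+1)MF}.$$
These constants do not depend on $\rho$, and $\kappa\le q_*/e^2$. Let $\nu=M\delta$. With independent uniform signs $\zeta_{\alpha,j}$, put
$$\sigma_\alpha(x)=\sqrt{\frac{A(x,v_\alpha)}{A_*}},\qquad B_\alpha(k)=\nu\sum_{0\le j<k}\zeta_{\alpha,j},\qquad s_\alpha(k,x)=\varphi_\alpha(x)+\sigma_\alpha(x)B_\alpha(k).$$
Each $\sigma_\alpha$ is Lipschitz on $Z$, because $A\ge\rho$.

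To a cell of layer $k$ with center $\xi\in Z$, assign the control $v_\alpha$ of the first index that maximizes $s_\alpha(k,\xi)$. The other cells receive a fixed control.

Let $\mathcal F_k$ be generated by the signs with $j<k$. The trajectory up to time $t_{k+1}$ is $\mathcal F_k$-measurable. Let $E_k$ be the event that $|B_\alpha(j)|\le\delta^{1/4}$ for all $\alpha$ and all $j\le k$. Kolmogorov's inequality gives $\mathbb P(E_{k_1})\ge1-O(\sqrt\delta)\ge\frac12$. The event $E_{k_1}$ does not depend on $x$.

We shall follow the quantity
$$\Phi_k=\int_0^{t_k}\gamma^tr\,dt+\gamma^{t_k}S_k(y_k),\qquad\text{where }S_k(y)=\nu\ln\sum_\beta e^{s_\beta(k,y)/\nu}.$$
On $E_k$ we have $S_k=W+o(1)$ on $Z$. Here and below, remainders refer to $\delta\to0$. They are uniform in $x$, in $k$ and in the outcomes in $E_k$.

**Step 3: crossing one layer.** Fix $k_0\le k<k_1$ and work on $E_k$. In this step and the next, integrals are over $[t_k,t_{k+1}]$. The length $\Delta$ of this interval lies between $\delta/F$ and $\delta/m$.

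The convex set $P=Z\cap\overline B(y_{k+1},C_0\delta)$ contains this part of the trajectory and the centers of the cells it uses. Let
$$I=\{\beta:\varphi_\beta(y_{k+1})\ge W(y_{k+1})-\eta\},\qquad\text{so that } |I|\le n+1.$$
For small $\delta$, the following hold on $P$.

- If $\beta\in I$, then $\varphi_\beta\ge W-2\eta$. Hence $0\le g_\beta\le A$, and $s_\beta(k,\cdot)$ is $(L+2)$-Lipschitz.
- If $\beta\notin I$, then $s_\beta(k,\cdot)\le\max_{\alpha\in I}s_\alpha(k,\cdot)-\eta/2$.

Define
$$S^I=\nu\ln\sum_{\beta\in I}e^{s_\beta(k,y_{k+1})/\nu},\qquad q_\beta=e^{(s_\beta(k,y_{k+1})-S^I)/\nu}\quad(\beta\in I).$$
The control is $u(t)=v_{\alpha(t)}$, where $\alpha(t)$ maximizes $s_\alpha(k,\cdot)$ at some point of $P$. So $\alpha(t)\in I$. At $y_{k+1}$, its score is within $2(L+2)C_0\delta\le\nu$ of the largest one. Therefore
$$q_{\alpha(t)}\ge q_*.\tag{5}$$

Let $G_\beta=\int g_\beta(x(t),u(t))\,dt$. For $\beta\in I$ we have $0\le G_\beta\le A_*\delta/m\le\nu$. The term $\sigma_\beta B_\beta(k)$ varies by $O(\delta^{5/4})$ on $P$. So (3) and the bound $\lambda(W-\varphi_\beta)\le2\lambda\eta\le\rho/2$ give
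$$s_\beta(k,y_k)-s_\beta(k,y_{k+1})+\int(\lambda W-r)\,dt\le G_\beta-\tfrac12\rho\Delta+o(\delta).$$
Removing the indices outside $I$ changes $S_k(y_k)$ by $o(\delta)$. With $\Gamma=\gamma^{t_{k+1}}$, we obtain for small $\delta$
$$\begin{aligned}
\frac1\Gamma\Big(\gamma^{t_k}S_k(y_k)-\int\gamma^tr\,dt\Big)-S^I
&=S_k(y_k)-S^I+\int(\lambda W-r)\,dt+o(\delta)\\
&\le\nu\ln\sum_{\beta\in I}q_\beta e^{G_\beta/\nu}\ \le\ 2\sum_{\beta\in I}q_\beta G_\beta.
\end{aligned}$$
The term $-\rho\Delta/2$ has absorbed the remainders, and the last step uses $e^s\le1+2s$ on $[0,1]$.

Write $A$ for $A(x(t),u(t))$. By (c), $\sum_Iq_\beta g_\beta\le2\rho+(1-q_{\alpha(t)})A$. Moreover,
$$S_{k+1}(y_{k+1})\ge S^I+\nu X,\qquad\text{where }X=\ln\sum_{\beta\in I}q_\beta e^{\sigma_\beta(y_{k+1})\zeta_{\beta,k}}.$$
Together these give
$$\Phi_k-\Phi_{k+1}\le\Gamma\Big(\int\big[4\rho+2(1-q_{\alpha(t)})A\big]dt-\nu X\Big).\tag{6}$$

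**Step 4: averaging the new signs.** Everything on the right of (6) is $\mathcal F_k$-measurable, except the signs $\zeta_{\beta,k}$. Since $A$ is Lipschitz and at least $\rho$, for small $\delta$ we have
$$\frac A{2A_*}\le\sigma_{\alpha(t)}(y_{k+1})^2\le\frac{2A}{A_*}.$$
By (5), Lemma 4 applies with exponent $\kappa\Gamma$ and with each index $\alpha(t)$. Average the resulting inequalities over $t$. Using $Mm/\nu\le1/\Delta\le MF/\nu$ and $\Gamma\le1$, we get
$$\ln\mathbb E\big[e^{-\kappa\Gamma X}\mid\mathcal F_k\big]\le\frac{\kappa\Gamma}\nu\int\Big[-\frac{Mm\,q_*}{8A_*}(1-q_{\alpha(t)})A+\frac{\kappa MF}{A_*}A\Big]dt.$$
By our choice of constants, $Mmq_*/(8A_*)\ge2$ and $\kappa MF/A_*=1/(2(n+1))$. The negative term therefore cancels the corresponding term of (6). Since $\Gamma\le\gamma^t$ on the layer, it follows that, on $E_k$,
$$\mathbb E\Big[e^{\frac\kappa\nu(\Phi_k-\Phi_{k+1}-D_k)}\,\Big|\,\mathcal F_k\Big]\le1,\qquad\text{where }D_k=\int\gamma^t\Big[4\rho+\frac A{2(n+1)}\Big]dt.\tag{7}$$

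**Step 5: conclusion.** The events $E_k$ decrease. So by (7), the sequence
$$\mathbf 1_{E_k}\exp\Big(\frac\kappa\nu\Big(\Phi_{k_0}-\Phi_k-\sum_{k_0\le j<k}D_j\Big)\Big),\qquad k_0\le k\le k_1,$$
is a supermartingale with initial value at most $1$. By Markov's inequality, the bound
$$\Phi_{k_0}-\Phi_{k_1}\le\frac\varepsilon4+\sum_{k_0\le j<k_1}D_j\tag{8}$$
holds on $E_{k_1}$, except on an event of probability at most $e^{-\kappa\varepsilon/(4\nu)}$.

The left side of (8) is $\Lambda+o(1)$. By Lemma 3, the sum on the right is at most $\Lambda/2+C\rho$. So (8) implies $\Lambda\le\varepsilon/2+C\rho$. By (4), it implies $\ell_\pi(x)\le\varepsilon$, provided $\rho$ was chosen below a small multiple of $\varepsilon$.

Take for random table the table of Step 2 conditioned on $E_{k_1}$. For every $x\in K$, its failure probability is at most $2e^{-\kappa\varepsilon/(4M\delta)}$. For small $\delta$ this is at most $e^{-c\varepsilon/\delta}$, with $c=\kappa/(8M)$. The assertion about $\mu$ follows from Fubini's theorem. ∎

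## 6 WHEN TABLES ARE UNIFORMLY NEAR-OPTIMAL

Recall that $V$ is *locally semiconvex* if, near each point, it becomes convex after adding a multiple of $|x|^2$. This is the usual regularity of value functions with smooth data [6]. For such functions, dispersal points are the only obstacle. The criterion is related to the time reversibility of viscosity solutions studied in [2].

**Theorem 4 (Dichotomy)** *Assume (D), and let the dynamics be oblique everywhere on $\overline O$. For a compact set $K\subset\overline O$, let $\mathcal M_\delta(\varepsilon)$ be the least volume of $\{x\in K:\ell_\pi(x)>\varepsilon\}$ over tables on $G^\delta$.*

*(i) If the interior of $K$ contains a dispersal point, there are $c,C,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$ and all $\delta\le\delta_0(\varepsilon)$,*
$$e^{-C\varepsilon/\delta}\le\mathcal M_\delta(\varepsilon)\le e^{-c\varepsilon/\delta}.$$

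*(ii) If $V$ is locally semiconvex and has no dispersal point in $O$, then for every $\varepsilon>0$ and all small $\delta$, some table satisfies $\ell_\pi\le\varepsilon$ on all of $K$.*

*Proof.* Part (i) follows from (1) and from Theorem 3 applied to the normalized volume on $K$. For small $\delta$, the prefactors are absorbed by changing $c$ and $C$.

For (ii), semiconvexity makes $D^-V(x)$ nonempty, convex and compact, with a closed graph. The DP principle for constant controls gives $a(x,p,v)\ge0$ for all $p\in D^-V(x)$ and all $v$.

Take $p$ in the relative interior of $D^-V(x)$. Since $x$ is not a dispersal point, $a(x,p,v_x)=0$ for some control $v_x$. A nonnegative affine function that vanishes at a relative interior point vanishes identically, so $a(x,\cdot,v_x)=0$ on $D^-V(x)$. Given $\rho>0$, the closed graph and the bound $|p|\le L$ provide a neighborhood of $x$ in which
$$a(y,p',v_x)\le\rho\quad\text{for all }p'\in D^-V(y).$$

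Take $Z$ as in Step 1 above. For small $\delta$, each closed cell meeting $Z$ lies in one of these neighborhoods, and we assign it the corresponding control. At almost every time, the derivative of $V(x(t))$ equals $p'\cdot x'(t)$ for any $p'\in D^-V(x(t))$. The loss inside $Z$ is therefore at most $\rho/\lambda$. The loss outside $Z$ is $O(\rho)$, as in Step 1. ∎

Without a drift, the failure set can be much larger. With $G$ as in Section 4, take
$$O=\mathbb R^2,\qquad U=\{-1,1\},\qquad f(x,v)=(v,v),\qquad r(x,v)=G(2x_2-x_1).$$
When the state meets a face between cells with opposite entries, both cells push it against that face. We let it rest there, which is the limit of fast switching.

**Theorem 5 (The drift cannot be removed)** *In this example, for $\delta\le\frac18$, every table on $G^\delta$ loses more than $\gamma/8$ on a subset of $[-1,3]\times[0,1]$ of area at least $\delta/4$.*

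*Proof.* Put $z=2x_2-x_1$. Then $z'=v$ and $V=\int_0^\infty\gamma^tG(|z|+t)\,dt$. We ignore the null set of diagonals through grid vertices.

In each row of cells contained in $\{0\le x_2\le1\}$, choose a cell $X_+\subset\{\frac12\le z\le1\}$ and a cell $X_-\subset\{-1\le z\le-\frac12\}$. The cell $X_+$ lies to the left of $X_-$. There are two cases.

- If $\pi(X_+)=-1$ or $\pi(X_-)=1$, trajectories from that cell satisfy $|z(t)|\le\max(|z(0)|,t)$.
- Otherwise, between $X_+$ and $X_-$, a cell with entry $1$ has a right neighbor with entry $-1$. Trajectories from half of the first cell stop at the common face, so $|z(t)|\le|z(0)|+\delta$.

In both cases $|z(0)|\le1$, and $|z(t)|\le|z(0)|+t-\frac14$ for $\frac12\le t\le1$. The loss is then at least $\frac14\int_{1/2}^1\gamma^tdt>\gamma/8$. Each of the $\lfloor1/\delta\rfloor$ rows contributes an area of at least $\delta^2/2$. ∎

## 7 CONCLUSION

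Uniform convergence of learned values cannot in general be extended to cell-wise constant controls switched at the faces. At a dispersal point with oblique dynamics, every rectangular table has a fixed positive worst-case loss, whatever algorithm produced it. For problems with a drift and a Lipschitz value function, the best possible guarantee there is a failure set of volume $\exp(-\Theta(\varepsilon/\delta))$.

Two questions remain open. Theorem 3 fixes $\varepsilon$ before $\delta$, so outside the example of Section 4 we do not know how small $\varepsilon$ may be relative to $\delta$. Its tables are also built from $V$, $f$ and $r$, and we have not shown that a model-free algorithm can learn them.
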